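# The Exact Minimax Regret for Sequences of Convex Functions under Arbitrary Random Sub-Gradient Observation Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization in which every sub-gradient passes through a random channel that may lose it, delay it and add unbiased noise to it. The law of the channel is known but arbitrary, and the environment may react to past failures. We determine the minimax expected regret against a fixed decision for every such channel and every horizon. On a high-dimensional ball of radius $r$, with sub-gradient norms at most $L$, it is exactly $rLV$, where $V$ is the value of a scalar budget problem on the channel. Without noise, $V$ also gives the minimax regret within a factor $2.23$ on every compact convex set in every dimension, and the regret against the best decision in hindsight within a logarithmic factor. The optimal algorithm averages gradient descent runs over the possible futures of the channel. Without delays, $V$ obeys a one-line recursion, and the algorithm reduces to ordinary projected gradient descent. Finally, for general finite loss classes over any noiseless channel, we show that the minimax regret is determined, up to logarithmic factors, by the failure-free regret and one profile of the channel.

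## I. Introduction

An online learner improves its decisions from the feedback it receives. When every sub-gradient arrives at once and intact, the cost of learning is known exactly: online gradient descent [1] guarantees regret $rL\sqrt T$, and on a ball of dimension at least three no algorithm does better [2]. In networked and sensing applications, however, feedback is lost in bursts, waits in buffers and arrives with varying precision. These failures are random and strongly dependent across rounds.

We ask what replaces $\sqrt T$ for a given failure process, and we answer this without assuming independence, stationarity, mixing, bounded delays or positive observation probabilities. For example, suppose that sub-gradients are only lost, and let $p(h)$ be the probability of observing the next one after a binary history $h$ of successes and failures. The minimax regret is then $rL\,v(\emptyset)$, where $v$ vanishes on histories of length $T$ and

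$$v(h)=(1-p(h))\,v(h0)+\sqrt{1+p(h)^2\,v(h1)^2}.\tag{1}$$

### A. Prior Art and Comparisons

Our starting point is the work of Gokcesu and Kozat [3]. They run adaptive gradient descent on importance-weighted sub-gradients and obtain expected regret at most $\sqrt2DL(\mathbb E\sum_t1/p_t)^{1/2}$ against a fixed decision. Here $D$ is the diameter and $p_t$ is the conditional observation probability. Their optimality argument is asymptotic, holds up to a constant, and concerns probabilities that stay fixed between observations. Delays are not covered. Importance weighting of missing feedback also underlies label-efficient prediction [4], and descent with unbiased noise is analyzed in [5].

For a constant delay, it is optimal to run separate copies of a learner on interleaved subsequences [6], an approach extended to variable delays in [7]. The standard guarantee for delays $d_t$ is of order $(T+\sum_td_t)^{1/2}$ [8], and it can be refined by skipping the worst rounds [9]–[11]. The refinement is tight for nonincreasing delays [12]. However, such summaries need not determine the minimax regret, as [13] shows in a related model. Importance weighting of a random subset of delayed rounds appears in [14], and bounds through delay quantiles for stochastic bandits appear in [15]. Worst-case data under an arbitrary known sampling law is studied for mean estimation in [16]. To our knowledge, no earlier work determines even the order of the minimax regret for a general joint law of losses and delays.

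We borrow several tools. Our algorithm builds on the subsequence idea of [6], [7]. Our lower bounds use orthogonal adversaries [2], Gaussian rounding [17] and information bounds [18]. The last two theorems use minimax duality as in [19], and one of them counts jumps with stopping times, as in proofs of Lépingle's inequality [20]. The main new idea is to weight subsequences according to the *future* of the channel and then average over that future. This closes the gap to the lower bound completely.

### B. Contributions

- For every channel, the minimax regret on a ball of dimension at least $2T+1$ equals $rLV$. Without noise, it lies between $DLV/\pi$ and $DLV/\sqrt2$ on every decision set (Theorems 1 and 2).
- Without delays, we compute $V$ by a scalar recursion and show that projected gradient descent is exactly minimax optimal (Theorem 3). For independent failures, $rLV$ is also the dimension-free minimax regret when the functions are fixed in advance (Theorem 4).
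- For every noiseless channel, $V$ determines the regret in hindsight within a factor $O(\log T)$ (Theorem 5).
- For general loss classes, we separate the effect of the channel from that of the learning problem (Theorem 6).

### C. Organization

Section II defines the model and $V$. Sections III and IV prove the matching upper and lower bounds. Section V treats channels without delay, Section VI the regret in hindsight, and Section VII general loss classes. Section VIII gives examples, and Section IX concludes.

## II. Problem Formulation and Notation

Let $\mathcal K\subset\mathbb R^N$ be compact and convex, with Euclidean diameter $D$ and projection $\operatorname{Proj}_{\mathcal K}$. Let $w_0$ and $r$ be the center and radius of the smallest ball containing $\mathcal K$. Then $w_0\in\mathcal K$, and $r\le D/\sqrt2$ by Jung's theorem.

A *channel* consists of:

- a finite set $\Omega$ with a probability $P$ of full support;
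- a filtration $\mathcal H_0\subseteq\dots\subseteq\mathcal H_T$, with $\mathcal H_0$ trivial;
- for each round $t$, an arrival time $\tau_t(\omega)\in\{t,\dots,T,\infty\}$ and a noise level $\sigma_t(\omega)\in[0,\infty)$.

We require only that $\mathcal H_t$ determine the rounds $s$ with $\tau_s\le t$ and their noise levels. The channel is *noiseless* if all $\sigma_t$ vanish, and *undelayed* if $\tau_t\in\{t,\infty\}$ for all $t$. A sequence is *predictable* if its $t$-th term is $\mathcal H_{t-1}$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$ and define the *quality* of round $t$ by

$$q_t=\frac{L^2}{L^2+\sigma_t^2}\quad\text{if }\tau_t<\infty,\qquad q_t=0\quad\text{otherwise.}$$

Both players know the channel. Each has a random seed, and the two seeds and $\omega$ are independent. Round $t$ proceeds as follows.

1. The learner picks $w_t\in\mathcal K$ from its view $\mathcal F_t$, which consists of its seed, $\mathcal H_{t-1}$, and the reports $\tilde g_s$ with $\tau_s<t$.
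2. The environment, knowing its seed, $\mathcal H_{t-1}$ and all play so far, picks a convex $f_t$ and $g_t\in\partial f_t(w_t)$ with $\|g_t\|\le L$.
3. $\mathcal H_t$ is revealed, and the environment delivers a report $\tilde g_s$ for each $s$ with $\tau_s=t$.

Delivered reports must satisfy

$$\mathbb E[\tilde g_t-g_t\mid\omega,\mathcal F_t,g_t]=0,\qquad \mathbb E[\|\tilde g_t-g_t\|^2\mid\omega,\mathcal F_t,g_t]\le\sigma_t^2.\tag{2}$$

Noise that is centered given $\omega$ and the whole past satisfies the first condition. Note that, once the seeds are fixed, $w_t$, $g_t$ and the reports in $\mathcal F_t$ depend on $\omega$ only through its atom of $\mathcal H_{t-1}$.

The regret against $u\in\mathcal K$ is

$$R_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle.$$

With the infimum over learners and the supremum over environments, define

$$R_T^*=\inf\sup\ \sup_u\mathbb E\,R_T(u),\qquad R_T^{\rm h}=\inf\sup\ \mathbb E\sup_uR_T(u).$$

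Our main object is $R_T^*$, which uses the fixed comparator of the upper bounds in [3]. Clearly $R_T^*\le R_T^{\rm h}$.

Write $s\prec t$ if $\tau_s<t$. For each $\omega$ this is a partial order on the rounds, and its restriction to $\{1,\dots,t\}$ is determined by $\mathcal H_{t-1}$. A *chain* is a nonempty set $C=\{t_1\prec\dots\prec t_k\}$. Let $c_t(\omega,C)$ equal $1$ for $t=t_k$, equal $q_t$ for the other $t\in C$, and vanish outside $C$. A predictable real sequence $y$ is *feasible* if

$$\sum_tc_t(\omega,C)\,y_t(\omega)^2\le1\quad\text{for every }\omega\text{ and every chain }C\text{ of }\omega.\tag{3}$$

The *value of the channel* is

$$V=\max\Big\{\mathbb E\sum_{t=1}^Ty_t:\ y\text{ feasible}\Big\}.\tag{4}$$

In words, a bet $y_t$ earns $y_t$ and costs $q_ty_t^2$, and every chain has a unit budget. We have $1\le V\le T$, and $V=\sqrt T$ for perfect feedback.

## III. Online Projected Gradient Descent along Chains

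The learner takes its step sizes from a maximizer of (4) and its averaging weights from the Lagrange multipliers.

**Lemma 1.** *Let $y$ attain (4). There are weights $\mu(\omega,C)\ge0$, supported on pairs for which (3) is an equality, such that for every $t$ and every atom $h$ of $\mathcal H_{t-1}$,*

$$P(h)=y_t(h)\sum_{\omega\in h}\sum_C\mu(\omega,C)\,c_t(\omega,C).\tag{5}$$

*Moreover, every $y_t(h)$ is positive and $\sum_{\omega,C}\mu(\omega,C)=V$.*

*Proof.* Problem (4) maximizes the linear function $\sum_{t,h}P(h)y_t(h)$ under finitely many convex constraints, all strict at $y=0$. After multiplying the constraints by $1/2$, the Karush–Kuhn–Tucker conditions give (5) and the claim on the support. Positivity follows from $P(h)>0$. Multiplying (5) by $y_t(h)$ and summing gives $V=\sum_{\omega,C}\mu\sum_tc_ty_t^2=\sum_{\omega,C}\mu$. ∎

For an outcome $\omega$ and a chain $C=\{t_1\prec\dots\prec t_k\}$, define gradient descent along $C$ by

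$$z^{\omega,C}_{t_1}=w_0,\qquad z^{\omega,C}_{t_{i+1}}=\operatorname{Proj}_{\mathcal K}\Big(z^{\omega,C}_{t_i}-\frac rL\,q_{t_i}y_{t_i}\,\tilde g_{t_i}\Big).\tag{6}$$

> **Alg. 1: Gradient Descent Averaged over Futures**
>
> 1. Compute $y$ and $\mu$ as in Lemma 1.
> 2. In round $t$, let $h$ be the current atom of $\mathcal H_{t-1}$ and play
> $$w_t=\frac{y_t(h)}{P(h)}\sum_{\omega\in h}\sum_{C\ni t}\mu(\omega,C)\,c_t(\omega,C)\,z_t^{\omega,C}.$$

By (5), $w_t$ is a convex combination of points of $\mathcal K$. The learner can compute it: if $\omega\in h$ and $t\in C$, the earlier members of $C$ have already arrived, and their reports and step sizes are the same for all outcomes in $h$.

**Lemma 2.** *For every $\omega$, every chain $C$ of $\omega$ and every $u\in\mathcal K$,*

$$\sum_{t\in C}c_ty_t\,\mathbb E\big[\langle g_t,z_t^{\omega,C}-u\rangle\mid\omega\big]\le rL.$$

*Proof.* Let $a_t$ be the expectation in the statement, and put $d_t=\mathbb E[\|z_t^{\omega,C}-u\|^2\mid\omega]$ and $\eta_t=rc_ty_t/L$. Given $\omega$, the point $z_t^{\omega,C}$ is determined by $\mathcal F_t$.

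Suppose $t$ has a successor $t'$ in $C$. By (2), the report $\tilde g_t$ is unbiased and has second moment at most $L^2/q_t$. Projection does not increase the distance to $u$, so

$$d_{t'}\le d_t-2\eta_ta_t+\eta_t^2L^2/q_t=d_t-2\eta_ta_t+r^2c_ty_t^2.$$

For the last element of $C$, expanding $\|z_t^{\omega,C}-u-\eta_tg_t\|^2\ge0$ gives

$$0\le d_t-2\eta_ta_t+r^2c_ty_t^2.$$

Add these inequalities. Since $d_{t_1}\le r^2$, constraint (3) gives $2\sum_{t\in C}\eta_ta_t\le2r^2$, which is the claim. ∎

**Theorem 1.** *For every channel, environment and $u\in\mathcal K$, Alg. 1 satisfies $\mathbb E\,R_T(u)\le rLV$.*

*Proof.* Fix the seeds. Then $g_t$ is constant on each atom of $\mathcal H_{t-1}$, so the definition of $w_t$ and (5) give

$$\sum_t\sum_hP(h)\langle g_t(h),w_t(h)-u\rangle=\sum_{\omega,C}\mu(\omega,C)\sum_{t\in C}c_ty_t\langle g_t(\omega),z_t^{\omega,C}-u\rangle.$$

Now average over the seeds, which are independent of $\omega$. The left side is at least $\mathbb E\,R_T(u)$. By Lemmas 1 and 2, the right side is at most $rL\sum\mu=rLV$. ∎

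## IV. Minimax Optimality under Arbitrary Observation Failures

We now turn the same bets $y_t$ into sub-gradients. Each will have correlation $y_t$ with a hidden direction and will be orthogonal to everything the learner has received.

### A. Construction of the Sub-Gradients

**Lemma 3.** *Let $y$ attain (4). In $\mathbb R^{2T+1}$ there are a fixed unit vector $b$, predictable unit vectors $e_t$, and, for $\tau_t<\infty$, vectors $\tilde e_t$ determined at the end of round $\tau_t$, such that:*

1. *$\langle e_t,b\rangle=y_t$;*
2. *$e_t\perp\tilde e_s$ whenever $s\prec t$;*
3. *$\tilde e_t-e_t$ has norm $\sigma_t/L$ and is orthogonal to $b$, to $e_t$ and to all $\tilde e_s$ with $s\prec t$.*

*Proof.* Define the predictable sequence

$$A_t=\max\big(\{0\}\cup\{A_s+q_sy_s^2:s\prec t\}\big).$$

By induction, $A_t+y_t^2$ is the largest left side of (3) over chains ending at $t$. Hence $A_t+y_t^2\le1$. In $L^2[0,1]$, put

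$$b=\mathbf 1_{[0,1]},\qquad e_t=\frac{\mathbf 1_{[A_t,\,A_t+y_t^2]}}{y_t},\qquad \tilde e_t=\frac{\mathbf 1_{[A_t,\,A_t+q_ty_t^2]}}{q_ty_t}.$$

Direct integration gives

$$\langle e_t,b\rangle=\langle\tilde e_t,b\rangle=y_t,\qquad\|e_t\|^2=\langle\tilde e_t,e_t\rangle=1,\qquad\|\tilde e_t\|^2=1/q_t.$$

If $s\prec t$, then $\tilde e_s$ is supported in $[0,A_t]$, so it is orthogonal to $e_t$ and $\tilde e_t$. Since $1/q_t-1=\sigma_t^2/L^2$, all three properties hold.

To pass to $\mathbb R^{2T+1}$, list the vectors in order of creation. The list starts with $b$, and round $t$ appends $e_t$ followed by the $\tilde e_s$ with $\tau_s=t$, in increasing order of $s$. Replace each vector by its coordinates in the Gram–Schmidt basis of this list. Inner products are preserved. The coordinates of a vector depend only on it and its predecessors, so measurability is preserved too. ∎

### B. Minimax Regret Lower Bound

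For a standard Gaussian vector $z\in\mathbb R^n$, let $\gamma_n=(\mathbb E\|z\|)^2/n$. Then $\gamma_1=2/\pi$, and $\gamma_n\ge1-1/n$ because $\operatorname{Var}\|z\|\le1$.

**Theorem 2.**

*(a) If $\mathcal K$ is a ball of radius $r$ and $N\ge2T+1$, then for every channel*

$$R_T^*=rLV.$$

*(b) If the channel is noiseless and $\mathcal K$ contains an $n$-dimensional ball of radius $r_0$, then $R_T^*\ge\gamma_nr_0LV$. In particular, for every noiseless channel and every $\mathcal K$,*

$$\frac{DLV}{\pi}\le R_T^*\le\frac{DLV}{\sqrt2}.$$

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, fix a learner and translate $\mathcal K$ so that the relevant ball is centered at the origin.

(a) Regard the vectors of Lemma 3 as elements of $\mathbb R^N$. Let $U$ be a Haar-distributed orthogonal matrix, and put

$$g_t=-LUe_t,\qquad f_t=\langle g_t,\cdot\rangle,\qquad\tilde g_t=-LU\tilde e_t,\qquad u=rUb.$$

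Fix $\omega$ and the learner's seed. Then $w_t$ is a function of $(U\tilde e_s)_{s\prec t}$. Let $S$ be the reflection that negates $e_t$ and fixes its orthogonal complement. Replacing $U$ by $US$ preserves the law of $U$ and negates $g_t$. By property 2, it leaves $w_t$ unchanged. Thus $\mathbb Ef_t(w_t)=0$. Since $f_t(u)=-rLy_t$, we get $\mathbb E\,R_T(u)=rLV$.

Hence there is a unit vector $x$ such that the expected regret against $rx$, conditionally on $Ub=x$, is at least $rLV$. Let the environment draw $U$ from this conditional law.

It remains to check (2). The error $\tilde g_t-g_t$ has norm $\sigma_t$. If $\sigma_t>0$, let $S'$ be the reflection along $\tilde e_t-e_t$. By property 3, replacing $U$ by $US'$ preserves the conditional law, the view $\mathcal F_t$ and $g_t$, and it negates the error. So the error is conditionally centered.

(b) Identify the span of the ball with $\mathbb R^n$. Let $Z$ be an $n\times(2T+1)$ matrix of independent standard Gaussians, let $\phi(z)=z/\|z\|$, and put

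$$g_t=-L\phi(Ze_t),\qquad f_t=\langle g_t,\cdot\rangle,\qquad u=r_0\phi(Zb).$$

Here $\tilde e_s=e_s$. Given $\omega$, the vector $Ze_t$ is therefore independent of $(Ze_s)_{s\prec t}$, and again $\mathbb Ef_t(w_t)=0$.

For jointly Gaussian standard vectors $z,z'$ with cross-covariance $yI$ and a square-integrable function $\psi$, we have

$$\mathbb E\,\psi(z)\psi(z')=\sum_{k\ge0}y^k\,\mathbb E\,\psi_k(z)^2,$$

where $\psi_k$ is the degree-$k$ part of the Hermite expansion of $\psi$ [21, Ch. 11]. The degree-one part of the $i$-th coordinate of $\phi$ is $(\mathbb E\|z\|/n)z_i$. Since $y_t>0$, all terms are nonnegative, and keeping only $k=1$ gives

$$\mathbb E[\langle\phi(Ze_t),\phi(Zb)\rangle\mid\omega]\ge\gamma_ny_t.$$

Thus $\mathbb E\,R_T(u)\ge\gamma_nr_0LV$, and some fixed $Z$ does at least as well. Finally, every $\mathcal K$ contains a segment of length $D$, which is the case $n=1$, $r_0=D/2$. ∎

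**Remark 1.** Condition (2) allows the errors of reports that are in flight together to be correlated, and part (a) uses this. If delays are present and the errors must be independent, Theorem 1 still holds, but we do not claim that it is tight. Without delays, independent Gaussian noise suffices in high dimension, as Theorem 4 shows.

## V. Learning with Missing and Noisy Gradients

In this section the channel is undelayed, as in [3].

### A. Optimal Step Sizes

Set $v_{T+1}=0$ and define, backward in time,

$$v_t=\max_{0\le\theta\le1}\Big\{\theta+\mathbb E_t\Big[v_{t+1}\sqrt{1-q_t\theta^2}\Big]\Big\}.\tag{7}$$

Let $\theta_t$ be the smallest maximizer, and put

$$y_t=\theta_t\prod_{s<t}\sqrt{1-q_s\theta_s^2}.\tag{8}$$

**Theorem 3.** *For an undelayed channel, $V=v_1$ and (8) attains (4). With this maximizer, Alg. 1 is projected gradient descent started at $w_1=w_0$:*

$$w_{t+1}=\operatorname{Proj}_{\mathcal K}\Big(w_t-\frac rL\,q_ty_t\,\tilde g_t\Big),$$

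*with no update when the report is lost.*

*Proof.* Constraint (3) now reads $y_t^2\le B_t$, where $B_t=1-\sum_{s<t}q_sy_s^2$. A bet $y_t=\theta\sqrt{B_t}$ leaves the budget $B_t(1-q_t\theta^2)$. By backward induction, the largest expected sum of bets from round $t$ on is $v_t\sqrt{B_t}$, and it is attained by $\theta=\theta_t$. This proves the first claim.

Suppose $\mu(\omega,C)>0$, so that (3) is an equality. Then $C$ contains every observed round $s<\max C$. Otherwise $C\cup\{s\}$ would be a chain violating (3), because $q_sy_s^2>0$. Hence, for $t\in C$, the members of $C$ before $t$ are exactly the rounds observed before $t$. All the points averaged in Alg. 1 therefore equal the stated iterate. ∎

Without noise, $q_t\in\{0,1\}$, and the maximization in (7) is explicit:

$$v_t=\mathbb E_t[(1-q_t)v_{t+1}]+\sqrt{1+\big(\mathbb E_t[q_tv_{t+1}]\big)^2},\qquad\theta_t=\Big(1+\big(\mathbb E_t[q_tv_{t+1}]\big)^2\Big)^{-1/2}.$$

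This gives (1). For an observed Markov channel with $m$ states, the table of values takes $O(m^2T)$ operations. For the common-prior model of [3], the state is the time since the last observation, and the table takes $O(T^2)$ operations.

### B. Optimality against Functions Fixed in Advance

**Theorem 4.** *Fix an undelayed channel and $\varepsilon>0$. If $\mathcal K$ is a ball of radius $r$ and $N$ is large enough, every learner has $\mathbb E\,R_T(u)\ge(1-\varepsilon)rLV$ for some $u$ and some environment in which:*

- *the functions are $L$-Lipschitz;*
- *the noise is Gaussian and, given $\omega$, independent across rounds;*
- *$f_t$ depends on the past only through $\theta_t$.*

*If each $q_t$ is independent of $\mathcal H_{t-1}$, these functions are fixed in advance.*

*Proof.* Scale so that $r=L=1$, and center the ball at the origin. Let $u$ be uniform on $\mathcal K$, and let $a_t,a_t'\sim\mathcal N(0,I/N)$, all independent. First run the learner on

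$$F_t(w)=\theta_t\|w-u\|+\sqrt{1-\theta_t^2}\,\langle a_t,w-u\rangle,$$

with sub-gradients $G_t=\theta_t\phi(w_t-u)+\sqrt{1-\theta_t^2}\,a_t$, where $\phi(0)=0$, and reports $G_t+\sigma_ta'_t$.

Fix $\omega$ and the learner's seed. An observed report from a round $s<T$ has second moment at most $1/q_s$. Given $u$ and the earlier reports, it is Gaussian with covariance $(1/q_s-\theta_s^2)I/N$. This covariance is nonzero because $y_{s+1}>0$. Gaussians maximize entropy for a given second moment, so the chain rule bounds the mutual information $I_t$ between $u$ and the reports before round $t$ by

$$I_t\le-\frac N2\sum_{s<t}\ln(1-q_s\theta_s^2).$$

Let $m=\mathbb E\|u-w_t\|$. Comparison with the density proportional to $e^{-N\|x\|/m}$ shows that the differential entropy of $u-w_t$ is at most

$$\ln\operatorname{vol}\mathcal K+N\ln(m/\lambda_N),\qquad\text{where }\lambda_N=\frac{N}{e\,(N!)^{1/N}}\to1.$$

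This entropy is also at least that of $u$ given the reports, which is $\ln\operatorname{vol}\mathcal K-I_t$. Hence $m\ge\lambda_Ne^{-I_t/N}$, and (8) gives $\theta_tm\ge\lambda_Ny_t$. Since $a_t$ is independent of $(w_t,u)$, we obtain $\mathbb E\sum_tF_t(w_t)\ge\lambda_NV$.

It remains to enforce the Lipschitz bound. The value $F_t(w)$ is the maximum of $\langle g,w-u\rangle$ over $g$ in the ball with center $\sqrt{1-\theta_t^2}\,a_t$ and radius $\theta_t$. Define $f_t$ by adding the constraint $\|g\|\le1+\varepsilon$, and set $f_t=0$ if no such $g$ exists. Then $f_t$ is convex and $(1+\varepsilon)$-Lipschitz, and $f_t(u)=0$. If $\|G_t\|\le1+\varepsilon$, then $f_t(w_t)=F_t(w_t)$ and $G_t\in\partial f_t(w_t)$, and we let the environment select this sub-gradient.

By the independence of $a_t$, this condition holds in all rounds with probability $1-o(1)$ as $N\to\infty$, uniformly over learners. The two runs then coincide. Since $\mathbb EF_t(w_t)^2\le4$ and $|f_t(w_t)|\le2(1+\varepsilon)$, we get $\mathbb E\sum_tf_t(w_t)\ge V-o(1)$.

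Divide the functions and reports by $1+\varepsilon$, which changes no information. Then fix values of $u,a_1,\dots,a_T$ that do at least as well as the average. This proves the bound, since $1/(1+\varepsilon)>1-\varepsilon$. For the last claim, backward induction in (7) shows that $v_t$ and $\theta_t$ are deterministic. ∎

For functions fixed in advance, the best decision in hindsight is itself fixed. Theorems 3 and 4 thus give the exact dimension-free minimax regret in the classical models of independent noise and independent losses.

## VI. Performance against the Best Decision in Hindsight

**Theorem 5.** *For every noiseless channel and every $\mathcal K$, with $J=\lceil\log_2(2T)\rceil$,*

$$DLV/\pi\le R_T^{\rm h}\le24J\,rLV.$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, take $r=L=1$ and $w_0=0$.

*Step 1: reduction to a sequence of bets.* Linearize the losses and round the sub-gradients to a finite $1/T$-net of the unit ball. This costs at most $2$. Against a deterministic learner, the environment's pure strategies are the finitely many predictable sequences with values in the net. The learner's strategies form a finite product of copies of $\mathcal K$, on which the expected regret is affine. By the minimax theorem, it suffices to bound the regret of a best response to each distribution $\pi$ over these sequences.

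For each $\omega$, let $\bar g_t=\mathbb E_\pi[g_t\mid g_s:s\prec t]$, and let $w_t$ minimize $\langle\bar g_t,\cdot\rangle$ on $\mathcal K$. Since $\mathbb E\langle g_t,w_t\rangle=\mathbb E\langle\bar g_t,w_t\rangle$, the expected regret is at most $\mathbb E\|\sum_t(g_t-\bar g_t)\|$.

Regard $\xi_t=g_t-\bar g_t$ as a predictable sequence in the Hilbert space $L^2(\pi;\mathbb R^N)$. From now on, norms and inner products refer to that space, and expectations are over $\omega$. We have $\|\xi_t\|\le1$. Also $\xi_s\perp\xi_t$ for $s\prec t$, because $\xi_s$ is a function of reports that arrive before round $t$.

Let $b(\omega)$ be a unit vector with $\langle b,\sum_t\xi_t\rangle=\|\sum_t\xi_t\|$. Put $b_n=\mathbb E[b\mid\mathcal H_{\min(n,T)}]$ and $y_t=\max(0,\langle\xi_t,b_{t-1}\rangle)\in[0,1]$. The regret is at most

$$\mathbb E\Big\|\sum_t\xi_t\Big\|=\mathbb E\sum_t\langle\xi_t,b_{t-1}\rangle\le\mathbb E\sum_ty_t.$$

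*Step 2: chains of large bets are short.* Replace $\tau_t$ by $\min(\tau_t,T)$, which does not change $\prec$. Fix $a=2^{-j}$ with $j\ge1$, and define the stopping times

$$\nu_0=0,\qquad\nu_i=\min\{\tau_t:t>\nu_{i-1},\ y_t\ge a\},\qquad\min\emptyset=\infty.$$

Let $n_a$ be the last index with $\nu_i<\infty$, and let $t_i$ be the first round attaining the minimum that defines $\nu_i$. The rounds $t_i$ form a chain. By induction, the $i$-th member of any chain in $\{t:y_t\ge a\}$ arrives no earlier than $\nu_i$. So every such chain has at most $n_a$ members.

Let $o_i=\max_{\nu_{i-1}\le n\le\nu_i}\|b_n-b_{\nu_{i-1}}\|$. For $i\le n_a$ we have $\nu_{i-1}\le t_i-1\le\nu_i$, and hence

$$a^2\le\big(|\langle\xi_{t_i},b_{\nu_i}\rangle|+2o_i\big)^2\le5\langle\xi_{t_i},b_{\nu_i}\rangle^2+5o_i^2.$$

On $\{\nu_k<\infty\}$, condition on $\mathcal H_{\nu_k}$ and sum over $k<i\le n_a$.

- The vector $\xi_{t_i}$ is known at time $\nu_i$. By Jensen's and Bessel's inequalities, the expected sum of $\langle\xi_{t_i},b_{\nu_i}\rangle^2$ is at most that of $\langle\xi_{t_i},b\rangle^2$, which is at most $1$.
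- By Doob's $L^2$ inequality and the orthogonality of martingale increments, the expected sum of $o_i^2$ is at most $4$.

Thus $\mathbb E[n_a-k\mid\mathcal H_{\nu_k}]\le25/a^2$ on $\{\nu_k<\infty\}$. Repeated use of Markov's inequality gives $P(n_a\ge50l/a^2)\le2^{-l}$ for every integer $l\ge1$.

*Step 3: rescaling.* Take $l=2J$. With probability at least $1-J4^{-J}\ge1-1/T$, we have $n_{2^{-j}}<100J4^j$ for all $j\le J$. On this event, every chain satisfies

$$\sum_{t\in C}y_t^2\le\sum_{j=1}^J100J4^j\cdot4^{1-j}+T4^{-J}\le(21J)^2.$$

Set $y'_t=y_t/(21J)$ if all chains ending at $t$ satisfy this bound, and $y'_t=0$ otherwise. Then $y'$ is predictable. It is feasible, as one sees by considering the last nonzero bet on a chain. Hence $\mathbb E\sum_ty_t\le21JV+1$. Adding the rounding cost and using $V\ge1$ completes the proof. ∎

**Remark 2.** The factor $J$ cannot be replaced by $o(\sqrt{\log T})$. Let $T=4^K$, $\mathcal K=[-1,1]$ and $L=1$. For $1\le k<K$, stage $k$ lasts $2^k\sqrt T$ rounds and delivers all its reports at its end. After each stage, a fair coin decides whether the next stage is run. Once the stages stop, feedback is perfect.

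If $Y_k$ is the largest bet in stage $k$, then $\sum_kY_k^2\le1$. Hence $V\le2\sqrt T\sum_kY_k+\sqrt T\le(2\sqrt K+1)\sqrt T$. On the other hand, use one random sign as the gradient throughout each stage, and zero afterwards. The expected regret in hindsight is then at least the expected length of the last stage, which is at least $(K-1)\sqrt T$.

## VII. Learning with General Loss Classes

Chains govern online learning beyond Euclidean geometry. Let $\mathcal X$ be a finite set of actions, $\mathcal U\subseteq\mathcal X$ a nonempty set of comparators, and $\mathcal L$ a finite set of real functions on $\mathcal X$ that contains the zero function. In round $t$, the learner picks a distribution on $\mathcal X$, the environment picks $\ell_t\in\mathcal L$, and the learner pays the mean of $\ell_t$. The report is $\ell_t$ itself, sent over a noiseless channel. This covers expert advice and online classification, and none of our bounds depends on the sizes of the three sets.

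Define $R_T^*$ as before, with $u\in\mathcal U$. We need one quantity for the problem and one for the channel.

- $\rho(m)$ is the minimax regret over $m$ rounds with perfect feedback.
- $\Phi(m)$ is the largest value of $\mathbb E|S|$ over predictable sets $S$ of rounds that never contain a chain of more than $m$ elements.

For a deterministic order, $\Phi$ is the function studied by Greene and Kleitman [22].

**Theorem 6.** *Let $M=\max_{1\le m\le T}\Phi(m)\rho(m)/m$. For every such problem and every noiseless channel,*

$$\frac{M}{1+\ln T}\le R_T^*\le(1+\ln T)\,M.$$

*Proof.* For a random comparator $u$, a random loss $\ell$ and an observation $Y$, let

$$\Delta(\ell\mid Y)=\mathbb E\min_x\mathbb E[\ell(x)\mid Y]-\mathbb E\,\ell(u).$$

Discarding part of $Y$ cannot decrease $\Delta$. As in Theorem 5, the minimax theorem gives

$$R_T^*=\max_\pi\mathbb E\sum_ty_t,\qquad y_t=\Delta(\ell_t\mid\ell_s:s\prec t).\tag{9}$$

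Here $\pi$ ranges over joint laws of a comparator and a predictable loss sequence, drawn independently of $\omega$. For each $\omega$, the number $y_t$ is computed under $\pi$, so $y$ is predictable. The same formula with perfect feedback gives $\rho(m)$.

For $\varepsilon>0$, call a random tuple $(u,\ell_1,\dots,\ell_m)$ *$\varepsilon$-hard* if $\Delta(\ell_i\mid\ell_1,\dots,\ell_{i-1})\ge\varepsilon$ for all $i$. Let $m(\varepsilon)\in\{0,\dots,T\}$ be the largest $m\le T$ for which such a tuple exists. We claim that

$$\sup_{\varepsilon>0}\varepsilon\,\Phi(m(\varepsilon))\le R_T^*\le\int_0^\infty\Phi(m(\varepsilon))\,d\varepsilon.\tag{10}$$

For the right inequality, take an optimal $\pi$ in (9). For each $\omega$, the losses along any chain in $\{t:y_t\ge\varepsilon\}$ form an $\varepsilon$-hard tuple with $u$. This predictable set therefore has expected size at most $\Phi(m(\varepsilon))$. Integrating over $\varepsilon$ gives the inequality.

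For the left inequality, take a longest $\varepsilon$-hard tuple and a set $S$ attaining $\Phi(m(\varepsilon))$. The *level* of $t\in S$ is the length of the longest chain in $S$ ending at $t$, and it is predictable. Use the $i$-th loss of the tuple in all rounds of level $i$, and the zero loss outside $S$. In a round of level $i$, the reports that have arrived from $S$ all have lower levels. So $y_t\ge\varepsilon$ on $S$ and $y_t=0$ elsewhere, which proves (10).

We now derive the upper bound of the theorem. Since $\rho(m(\varepsilon))\ge\varepsilon\,m(\varepsilon)$, we have $\Phi(m(\varepsilon))\le\min(T,M/\varepsilon)$. Also $m(\varepsilon)=0$ for $\varepsilon>M$, because $M\ge\rho(1)$. The integral in (10) is thus at most $M(1+\ln T)$.

For the lower bound, we may assume $M>0$. Let $m$ attain $M$, and take an optimal law for the $m$-round game with perfect feedback. Sort its terms in (9) as $\delta_1\ge\dots\ge\delta_m$. They sum to $\rho(m)$, so some $k$ satisfies $k\delta_k\ge\rho(m)/(1+\ln m)$. Keeping the rounds of the $k$ largest terms, in their original order, shows that $m(\delta_k)\ge k$.

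Moreover, $\Phi(k)\ge(k/m)\Phi(m)$, by keeping the $k$ levels of largest expected size in a set attaining $\Phi(m)$. Hence (10) gives $R_T^*\ge\delta_k\Phi(k)\ge M/(1+\ln T)$. ∎

## VIII. Examples

### A. Bursty Losses and Noise

**Corollary 1.** *Consider the first $T$ rounds of an undelayed process, and let $p_t=\mathbb E_t\,q_t$. Suppose that $p_t$ is bounded below by a positive constant and that $T^{-1}\sum_{t\le T}1/p_t$ converges in probability to a constant $\kappa$. Then $V/\sqrt T\to\sqrt\kappa$.*

*Proof.* A feasible $y$ satisfies $\mathbb E\sum_tp_ty_t^2=\mathbb E\sum_tq_ty_t^2\le1$. By Cauchy–Schwarz, $V^2\le\mathbb E\sum_t1/p_t=(\kappa+o(1))T$.

Conversely, bet $y_t=p_t^{-1}((1+\varepsilon)\kappa T)^{-1/2}$ until this would violate (3), and zero afterwards. The sum $\sum_t(q_t-p_t)/p_t^2$ is a martingale with bounded increments, so $\sum_tq_t/p_t^2=(\kappa+o(1))T$ in probability. With probability tending to one, the betting therefore never stops. This gives $V\ge(1-o(1))\sqrt{\kappa T/(1+\varepsilon)}$. ∎

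For example, take a noiseless Markov channel in which a success is followed by a loss with probability $\alpha\in(0,1)$, and a loss is followed by a success with probability $\beta\in(0,1)$. Then

$$\kappa=\frac1{\alpha+\beta}\Big(\frac\beta{1-\alpha}+\frac\alpha\beta\Big).$$

### B. Dependence between Delays

Fix $d\ge1$. In both of the following noiseless channels, every pending report is delivered with probability $1/d$ at the end of each round. In the *common* channel, one coin decides for all pending reports. In the *separate* channel, each report has its own coins. The delays have the same marginal law, and the total-delay bounds are of order $\sqrt{dT}$ for both.

**Corollary 2.** *The common channel has $V\sim\sqrt{dT}$ as $T\to\infty$. The separate channel has $V\le4d^{1/4}\sqrt T$.*

*Proof.* In the common channel, the rounds with a delivery form a chain. Thus $\mathbb E\sum_ty_t^2\le d$ for feasible $y$, and $V\le\sqrt{dT}$. Conversely, let $m=(1+\varepsilon)T/d$, and bet $m^{-1/2}$ whenever all chains ending at the current round have at most $m$ elements. A chain has at most one more element than there are delivery rounds. So, with probability tending to one, we bet in every round.

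In the separate channel, let $k=\lceil\sqrt d/4\rceil$, and call round $t$ *fast* if $\tau_t<t+k$. This has probability $\delta\in[k/(2d),k/d]$. The fast rounds that are comparable with all other fast rounds form a chain.

Condition on $\mathcal H_{t-1}$ and on $t$ being fast. Only the at most $2(k-1)$ other rounds within distance $k-1$ can be fast and incomparable with $t$. By memorylessness, each is so with probability at most $\delta$. Since $2(k-1)\delta\le1/4$, round $t$ belongs to the chain with probability at least $3\delta/4\ge1/(16\sqrt d)$ given $\mathcal H_{t-1}$. Hence $\mathbb E\sum_ty_t^2\le16\sqrt d$, and Cauchy–Schwarz finishes the proof. ∎

Thus the dependence between delays changes the minimax regret by a polynomial factor in $d$, which the total delay does not detect.

## IX. Conclusion

We have shown that a scalar budget problem gives the exact minimax regret of high-dimensional online convex optimization under any known law of losses, delays and noise levels. Its primal solution supplies the step sizes and the worst-case sub-gradients, and its dual solution supplies the learner's averaging weights. For noiseless channels, the same chain structure determines the regret in hindsight and the regret of general loss classes up to logarithmic factors.

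Three questions remain. With general delays, Alg. 1 uses a convex program that can be exponentially large in $T$, and we do not give an efficient implementation. The worst-case ratio of $R_T^{\rm h}$ to $R_T^*$ lies between the orders $\sqrt{\log T}$ and $\log T$. Finally, for dependent failures our lower bounds use an environment that sees the past of the channel, and the value against functions fixed in advance may be smaller.
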